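# Unsourced Multiuser Sparse Regression Codes with Small Sections: Rates at High Sum SNR and a Conditional Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the concatenated scheme for unsourced random access, $K$ users superimpose codewords of a common sparse regression code. An inner decoder finds the columns that were sent, and an outer code reassembles the messages. Fengler, Jung and Caire showed that this scheme achieves the symmetric capacity when each section has $K^\alpha$ columns with $\alpha>1$. We treat $0<\alpha<1$, where every column is used many times. We take sum SNR $K^\gamma$ and blocklength $K^\nu$ with $\nu>1$, and ask the inner decoder for the exact column counts under independent uniform indices and equal power. If $\alpha+\gamma<1$, this is possible only at vanishing rate. If $\alpha+\gamma>1$, we find the threshold to within $o(1)$ bits. It is the capacity for a random matrix with orthogonal rows, and the capacity minus an explicit constant below $0.73$ bit for a Gaussian matrix. An exhaustively decoded outer code turns these thresholds into sum-rates. Least squares attains the fraction $(1-\alpha)/\gamma$ of capacity. Assuming the hardness of continuous learning with errors, no polynomial-time inner decoder attains a larger fraction with either ensemble. Beyond that point, none even improves on the first-order squared error of least squares.

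## I. Introduction

Networks of many simple sensors cannot afford to give each device its own codebook. In unsourced random access (U-RA), introduced in [3], all devices share one codebook and the receiver outputs an unordered list of messages.

A standard architecture [4] lets an outer code choose one index in each of $L$ sections, and uses these indices to select columns of an inner matrix. In [1], [2] the inner code is a sparse regression code (SPARC) [5] with $2^J$ columns per section. Fengler, Jung and Caire [1] consider $K$ active users and $J=\alpha\log_2K$ with $\alpha>1$. They show that optimal inner decoding leads to the symmetric Shannon capacity, and that approximate message passing (AMP) stops at a lower algorithmic threshold. For a single user, the corresponding gap can be closed by power allocation [6] or spatial coupling [7].

The condition $\alpha>1$ makes the vector of column counts sparse, so that its support carries almost all the information. The inner problem then belongs to the all-or-nothing regime of sparse regression [8]. The replica formula in [2] covers any fixed $K$ and $J$, but its limit is evaluated only for $\alpha>1$.

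We ask what becomes of the two thresholds when $\alpha<1$, that is, when a section has fewer columns than there are users. The support is then full and all the information lies in the counts. The outer channel becomes the multiple-access channel with intensity information of [9].

Our first contribution is the optimal threshold for exact inner decoding. For $\alpha<1$, the deciding quantity is $2^J\mathsf{SNR}$. If it decays polynomially, as it does at the fixed sum SNR of [1], no positive rate is possible. If it grows polynomially, as it does at fixed per-user SNR, we determine the threshold to within $o(1)$ bits. The loss of the Gaussian matrix equals the high-SNR loss of randomly spread CDMA found by Verdú and Shamai [10]. The proof averages over rotations, in the spirit of the lattice bounds in [11].

Our second contribution is that the algorithmic threshold becomes a barrier for all efficient inner decoders, under a standard cryptographic assumption. For sparse signals, the evidence we know for such a barrier concerns restricted classes of algorithms [12]. For $\alpha<1$ we give a reduction from continuous learning with errors (CLWE) [13], [14]. It applies at every fixed ratio of columns to rows above one. At every ratio below one, least squares succeeds.

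The closest hardness result we know is [15]. It treats sparse regression with lattice-derived designs, and with essentially Gaussian designs in a regime where the signal is not identifiable. In our setting the signal is identifiable, the matrix is Gaussian, and the prior is the multinomial law created by the users. A connection between MIMO detection and lattice problems was proposed in [16]. Some bound on the SNR is necessary, since lattice reduction solves integer regression with exponentially small noise [17].

Our reduction borrows the duality between LWE and knapsack problems [18] and Peikert's Gaussian convolution argument [19]. Signed kernels, which we use to produce the multinomial law, appear in other statistical reductions [21].

## II. System model

The $K$ active users choose independent uniform messages $W_k\in[1:2^B]$ and send the corresponding words of a common codebook. The receiver observes

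$$\mathbf y=\sum_{k=1}^K\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_n),\qquad \|\mathbf x_k\|^2\le n\,\mathsf{SNR}.$$

It outputs a list of at most $K$ messages. The per-user error probability $P_e$ is the probability that $W_k$ is missing from the list, averaged over $k$. The sum-rate, the sum SNR and the symmetric Shannon capacity are

$$S=KB/n,\qquad \Gamma=K\,\mathsf{SNR},\qquad C=\tfrac12\log_2(1+\Gamma).$$

Write $M=2^J$ for the section size. Throughout, $K\to\infty$ and

$$M=K^{\alpha+o(1)},\qquad \Gamma=K^{\gamma+o(1)},\qquad n=K^{\nu+o(1)}, \tag{1}$$

with constants $0<\alpha<1$, $\gamma\ge0$ and $\nu>1$. Fixed sum SNR corresponds to $\gamma=0$, and fixed per-user SNR to $\gamma=1$. We write "whp" for "with probability tending to one".

## III. Coding Construction

The outer code maps a message to $L$ indices in $[1:M]$. The inner matrix $\mathbf A\in\mathbb R^{n\times N}$, with $N=LM$, consists of $L$ sections of $M$ columns. A user sends $\theta$ times the sum of its $L$ selected columns, where $\theta^2=n\,\mathsf{SNR}/L$. Thus

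$$\mathbf y=\theta\mathbf A\mathbf s+\mathbf z, \tag{2}$$

where $s_i$ is the number of users that selected column $i$. The mean count and the load are

$$\lambda=K/M,\qquad \beta=N/n,\qquad\text{so that}\qquad \theta^2=\frac{M\,\mathsf{SNR}}{\beta}=\frac{\Gamma}{\beta\lambda}.$$

We consider two ensembles for $\mathbf A$. The *Gaussian ensemble*, used in [1], has iid $\mathcal N(0,1/n)$ entries. The *orthogonal ensemble*, defined for $N>n$, is $\sqrt\beta$ times the first $n$ rows of a Haar orthogonal matrix.

The inner decoder estimates $\mathbf s$ from $(\mathbf A,\mathbf y)$ without using the outer code. As in [2], we analyse it in the *uniform model*, where all $KL$ indices are independent and uniform. It is *reliable* if $\hat{\mathbf s}=\mathbf s$ whp. Its rate is

$$H_{\rm in}=\frac\beta2\log_2(2\pi e\lambda).$$

For bounded $\beta$ this is the entropy of $\mathbf s$ per channel use, up to $o(1)$. It takes the place of $S_{\rm in}(1-1/\alpha)$ in [1]. Finally, for $\beta>1$ let

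$$\Delta(\beta)=\tfrac12\Big[\log_2e+(\beta-1)\log_2\Big(1-\frac1\beta\Big)\Big].$$

This function decreases from $\frac12\log_2e$ to $0$.

## IV. Main Result

The first theorem gives the sum-rates of the concatenated system.

**Theorem 1.** Assume (1) with $\alpha+\gamma>1$, put $\beta^*=\gamma/(1-\alpha)$, and fix $\epsilon\in(0,1)$. There are concatenated codes with a reliable inner decoder and $P_e\to0$ such that, respectively:

- (a) $S\ge C-\Delta(\beta^*)-\epsilon$, with a matrix from the Gaussian ensemble;
- (b) $S\ge C-\epsilon$, with a matrix from the orthogonal ensemble;
- (c) $S\ge(1-\epsilon)C/\beta^*$, with a matrix from the Gaussian ensemble and a polynomial-time inner decoder.

It follows from a result on the inner problem, which also shows that the inner rates behind (a) and (b) cannot be improved.

**Theorem 2.** Assume (1) and the uniform model.

- (a) Let $\alpha+\gamma>1$ and $\beta\to\beta_0\in(1,\infty)$. Put $\Delta=\Delta(\beta_0)$ for the Gaussian ensemble and $\Delta=0$ for the orthogonal ensemble. If, for some fixed $\epsilon>0$,
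$$H_{\rm in}\le C-\Delta-\epsilon, \tag{3}$$
there is a reliable inner decoder. If $H_{\rm in}\ge C-\Delta+\epsilon$, every inner decoder has $\mathbb P(\hat{\mathbf s}=\mathbf s)\to0$.
- (b) Let $\alpha+\gamma>1$ and $\beta\to\beta_0\in(0,1)$. For the Gaussian ensemble, least squares followed by rounding is reliable.
- (c) Let $\alpha+\gamma<1$. For any matrices whose columns have norm at most $2$, reliable inner decoding implies $H_{\rm in}\to0$.

We call an algorithm *efficient* if it runs in randomized polynomial time, possibly with polynomial advice. As is customary for CLWE, we describe reductions with exact real arithmetic and exact Gaussian samples.

**Assumption 1 (CLWE).** Let $\boldsymbol\xi_0$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. A sample is a pair $(\mathbf f,\ \langle\mathbf f,\boldsymbol\xi_0\rangle+e \bmod 1)$ with independent $\mathbf f\sim\mathcal N(0,\mathbf I_d)$ and $e\sim\mathcal N(0,\eta^2)$. Let $\eta=d^{-c}$ for any constant $c>0$. Then every efficient algorithm has vanishing advantage in distinguishing polynomially many samples, with a common $\boldsymbol\xi_0$, from pairs whose second component is independent and uniform on $[0,1)$.

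Bruna, Regev, Song and Tang [13] prove that an efficient distinguisher for these parameters gives an efficient quantum algorithm approximating the lattice problems GapSVP and SIVP within polynomial factors in the worst case. A classical reduction from ordinary LWE to CLWE is given in [14].

**Theorem 3.** Assume (1), the uniform model and Assumption 1. Let $\beta\to\beta_0\in(1,\infty)$. For either ensemble, every $\epsilon\in(0,1)$ and every efficient estimator $\hat{\mathbf s}(\mathbf A,\mathbf y)$,

$$\mathbb P\Big(\|\hat{\mathbf s}-\mathbf s\|^2\le(1-\epsilon)(N-n)\lambda\Big)\to0. \tag{4}$$

**Remark 1.** Let $\alpha+\gamma>1$. The estimate $\lambda\mathbf 1+\mathbf A^+(\mathbf y/\theta-\lambda\mathbf A\mathbf 1)$ has squared error $(1+o(1))(N-n)\lambda$, by (6) below, so (4) is sharp. Since $H_{\rm in}/C\to\beta_0/\beta^*$, there are three phases:

| Load | Optimal inner decoder | Efficient inner decoders |
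|---|---|---|
| $\beta_0<1$ | exact | exact |
| $1<\beta_0<\beta^*$ | exact | no better than least squares, under Assumption 1 |
| $\beta_0>\beta^*$ | not exact | no better than least squares, under Assumption 1 |

At fixed per-user SNR, efficient inner decoding reaches the fraction $1-\alpha$ of capacity. The Gaussian ensemble then loses $\frac12\big(\log_2e+\frac{\alpha}{1-\alpha}\log_2\alpha\big)$ bits under optimal decoding, which is about $0.22$ bit for $\alpha=1/2$.

**Remark 2.** The negative results concern inner decoders in the uniform model with equal power. They do not exclude gains from power allocation, or from decoders that exploit the outer code. Theorem 2(c) concerns exact recovery. The outer decoder in Theorem 1 is an exhaustive search.

We first bound the probability of a typical count vector. Let $p_t$ be the law of the count vector $\mathbf s_t$ of $t$ users in the uniform model.

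**Lemma 1.** Fix $\epsilon,\delta\in(0,1)$. For large $K$ and all $\epsilon K\le t\le K$,

$$\mathbb P\Big(p_t(\mathbf s_t)>(2\pi e\,t/M)^{-N/2}e^{\delta N}\Big)\le e^{-\delta^2N/2}.$$

*Proof.* Put $\mu=t/M$ and let $q$ be the Poisson law with mean $\mu$. Then $p_t$ is $q^{\otimes N}$ conditioned on all section totals being $t$. This event has probability at least $(e\sqrt t)^{-L}=e^{-o(N)}$. Since $\mu\to\infty$, the local limit theorem gives

$$\sum_xq(x)^{1+\delta}=(1+o(1))(2\pi\mu)^{-\delta/2}(1+\delta)^{-1/2}.$$

Hence $\mathbb E[p_t(\mathbf s_t)^\delta]\le e^{o(N)}(2\pi\mu)^{-\delta N/2}(1+\delta)^{-N/2}$. Apply Markov's inequality and $\delta-\ln(1+\delta)\le\delta^2/2$. ∎

*Proof of Theorem 1.* For (a) and (b), choose $L$ so that $H_{\rm in}=C-\Delta-\epsilon/3+o(1)$, with $\Delta=\Delta(\beta^*)$ or $\Delta=0$ respectively. This is possible because one section contributes $O(M\log K/n)=o(1)$ to $H_{\rm in}$. It gives $\beta\to\beta^*$. For (c), choose $\beta\to1-\epsilon/2$. In all cases let

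$$B=\lfloor n(H_{\rm in}-\epsilon/3)/K\rfloor .$$

Since $K=o(n)$, this gives the stated sum-rates.

Draw the $2^B$ outer codewords independently and uniformly. The $K$ messages are distinct whp, and then the uniform model holds. By Theorem 2 the inner decoder recovers $\mathbf s$ whp. The outer decoder outputs any set of $K$ messages with count vector $\mathbf s$.

Fix $\epsilon'>0$. If the output misses $t\ge\epsilon'K$ messages, then some $t$ transmitted words and some $t$ untransmitted words have the same count vector. Since $K=o(N)$, whp the bound in Lemma 1 holds for all subsets of at least $\epsilon'K$ transmitted words. On that event the union bound for a given $t=xK$ is

$$2^K\,2^{tB}(2\pi ex\lambda)^{-N/2}e^{\delta N}.$$

Its base-two logarithm is at most

$$K-n\Big[(1-x)H_{\rm in}-\frac\beta2\log_2\frac1x\Big]-\frac{x\epsilon n}3+\delta N\log_2e .$$

The bracket is nonnegative for large $K$, because $\ln(1/x)\le(1-x)/\epsilon'$ and $\lambda\to\infty$. For small $\delta$ the bound is therefore $2^{-\Omega(n)}$. Summing over $t$ gives $P_e\le\epsilon'+o(1)$, and $\epsilon'$ was arbitrary.

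To meet the power constraint, design the code for $\mathsf{SNR}/(1+n^{-1/4})$, which changes $C$ by $o(1)$. A given codeword then violates the constraint with probability $e^{-\Omega(\sqrt n)}$. Its user remains silent in that case, and whp this happens to no active user. Averaging over the ensemble yields a deterministic code. ∎

*Proof of Theorem 2.* We start with (a). Let $\Pi$ be the projection onto the row space of $\mathbf A$, let $\Pi^\perp=\mathbf I-\Pi$, and put $\bar{\mathbf s}=\mathbf s-\lambda\mathbf 1$. In both ensembles the $n$ singular values of $\mathbf A$ lie whp in a fixed compact subset of $(0,\infty)$. Moreover, in probability,

$$\frac1{2n}\log_2\det(\lambda\theta^2\mathbf A\mathbf A^\top)=C-\Delta+o(1). \tag{5}$$

In the orthogonal ensemble the matrix in (5) is $\Gamma\mathbf I$. In the Gaussian ensemble, $\det(n\mathbf A\mathbf A^\top)$ is a product of independent chi-square variables with $N,N-1,\dots,N-n+1$ degrees of freedom. Then (5) follows from $\int_0^1\log_2(1-x/\beta_0)\,dx=-2\Delta(\beta_0)$.

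The contribution of a section to $\|\bar{\mathbf s}\|^2/\lambda$ is Pearson's statistic, with mean $M-1$ and variance at most $2M$. The row space is uniformly distributed and independent of $\mathbf s$. Hence, in probability,

$$\|\bar{\mathbf s}\|^2\sim N\lambda,\qquad\|\Pi\bar{\mathbf s}\|^2\sim n\lambda,\qquad\|\Pi^\perp\bar{\mathbf s}\|^2\sim(N-n)\lambda. \tag{6}$$

Fix a small $\delta>0$. Call $\mathbf s$ *typical* if $\|\bar{\mathbf s}\|^2\le(1+\delta)N\lambda$ and $p_K(\mathbf s)\le2^{-nH_{\rm in}}e^{\delta N}$. By (6) and Lemma 1 this holds whp. We will use that a ball of radius $\sqrt{kR}$ in $\mathbb R^k$ has volume at most $(2\pi eR)^{k/2}$.

*Converse.* Put $\Omega=\mathbf I+\lambda\theta^2\mathbf A\mathbf A^\top$. We have $\|\Omega^{-1/2}\theta\mathbf A\bar{\mathbf s}\|^2\le\|\Pi\bar{\mathbf s}\|^2/\lambda$, and whp $\|\Omega^{-1/2}\mathbf z\|^2=o(n)$. So whp $\mathbf y$ lies in the ellipsoid

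$$\|\Omega^{-1/2}(\mathbf y-\theta\lambda\mathbf A\mathbf 1)\|^2\le(1+\delta)n .$$

By (5), its volume is whp at most $(2\pi e)^{n/2}2^{n(C-\Delta)+O(\delta)n}$. Whp the noise density at $\mathbf z$ is at most $(2\pi e)^{-n/2}e^{\delta n}$. The decision regions are disjoint, so summing over typical $\mathbf s$ gives

$$\mathbb P(\hat{\mathbf s}=\mathbf s)\le o(1)+2^{-n(H_{\rm in}-C+\Delta)+O(\delta)n}.$$

This tends to zero for small $\delta$.

*Achievability.* Assume (3). The decoder minimizes $\|\mathbf y-\theta\mathbf A\mathbf s'\|$ over all $\mathbf s'\in\mathbb Z^N$ with

$$\|\Pi^\perp(\mathbf s'-\lambda\mathbf 1)\|^2\le(1+\delta)(N-n)\lambda. \tag{7}$$

The true vector satisfies (7) whp. An error then requires an integer vector $\mathbf v\ne0$ such that $\mathbf s+\mathbf v$ satisfies (7) and $\|\mathbf z-\theta\mathbf A\mathbf v\|\le\|\mathbf z\|$. We treat short and long vectors separately.

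*Short vectors.* For $\|\mathbf v\|^2=j$, the last inequality has probability at most

$$\mathbb E\,e^{-\theta^2\|\mathbf A\mathbf v\|^2/8}\le\Big(1+\frac{\theta^2j}{4n}\Big)^{-n/2}. \tag{8}$$

For the Gaussian ensemble, (8) is an equality. For the orthogonal ensemble it follows from Jensen's inequality, since the Gaussian $\|\mathbf A\mathbf v\|^2$ is distributed as the orthogonal one times an independent factor $\chi^2_N/N$. Note that $\theta^2=K^{\alpha+\gamma-1+o(1)}\gg\ln N$. Choose small constants $x_0$ and then $\zeta$, and consider three ranges.

1. For $j\le4n/\theta^2$, there are at most $(2N+1)^j$ vectors, and (8) is at most $e^{-\theta^2j/16}$. The sum over $j$ vanishes.
2. For $4n/\theta^2<j\le x_0N$, (8) is at most $2^{-n/2}$. All these vectors have $\ell_1$-norm at most $x_0N$, so for small $x_0$ there are at most $2^{n/4}$ of them.
3. For $j=xN$ with $x_0<x\le\zeta\lambda$, a volume bound gives at most $(c_0x)^{N/2}$ vectors, where $c_0$ depends only on $x_0$. Here (8) is at most $(\Gamma x/4\lambda)^{-n/2}$. Since (3) implies $\lambda^N\le\Gamma^n$, the product is at most $e^{O(n)}\zeta^{(N-n)/2}$, with a constant independent of $\zeta$. For small $\zeta$ this is exponentially small, and there are polynomially many values of $j$.

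*Long vectors.* It remains to exclude $\|\mathbf v\|^2>\zeta N\lambda$. Put $R^2=(1+2\delta)(N-n)\lambda$. For $\mathbf p\in\mathbb R^N$ define

$$\mathcal B(\mathbf p)=\big\{\mathbf v\in\mathbb R^N:\ \|\mathbf z-\theta\mathbf A\mathbf v\|\le\|\mathbf z\|,\ \ \|\Pi^\perp(\mathbf p+\mathbf v)\|\le R\big\}.$$

Let $\mathcal G(\mathbf p)$ be the event that $\|\Pi^\perp\mathbf p\|\le R$, that $\|\mathbf z\|^2\le(1+\delta)n$, and that the error term in (5) is at most $\delta$ in absolute value. On $\mathcal G(\mathbf p)$ the set $\mathcal B(\mathbf p)$ is convex and contains the origin. It is the product of an ellipsoid in the row space and a ball in the kernel, so

$$\operatorname{vol}\mathcal B(\mathbf p)\le\frac{(2\pi e\lambda)^{N/2}e^{O(\delta)n}}{\det(\lambda\theta^2\mathbf A\mathbf A^\top)^{1/2}}\le2^{-\epsilon n+O(\delta)n}. \tag{9}$$

Outside an event of vanishing probability, an error with difference $\mathbf v$ implies both $\mathcal G(\mathbf p)$ and $\mathbf v\in\mathcal B(\mathbf p)$ for every $\mathbf p$ in the unit cube centred at $\bar{\mathbf s}$. This holds because $\sqrt N=o(\sqrt{N\lambda})$. For typical $\mathbf s$ these cubes are disjoint and lie in the ball of radius $\sqrt{(1+2\delta)N\lambda}$ about the origin.

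Now draw $\mathbf p$ uniformly from that ball, independently of $(\mathbf A,\mathbf z)$, and put

$$\psi(\mathbf v)=\mathbb P\big(\mathcal G(\mathbf p),\ \mathbf v\in\mathcal B(\mathbf p)\big).$$

By the typical bound on $p_K(\mathbf s)$, the probability of a long error is at most

$$o(1)+e^{2\delta N}\sum_{\mathbf v\ \rm long}\psi(\mathbf v).$$

The joint law of $(\mathbf A,\mathbf p)$ is invariant under rotations of $\mathbb R^N$, so $\psi$ depends only on $\|\mathbf v\|$. By convexity it is nonincreasing in $\|\mathbf v\|$. Every point in the unit cube around a long vector $\mathbf v$ has norm at most $(1+\omega)\|\mathbf v\|$, where $\omega=(4\zeta\lambda)^{-1/2}\to0$. Therefore

$$\sum_{\mathbf v\ \rm long}\psi(\mathbf v)\le(1+\omega)^N\int\psi=e^{o(N)}\,\mathbb E\big[\mathbf 1_{\mathcal G(\mathbf p)}\operatorname{vol}\mathcal B(\mathbf p)\big].$$

By (9), the error probability vanishes for small $\delta$. This proves (a).

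In case (b), the smallest singular value of $\mathbf A$ is whp bounded away from zero. Given $\mathbf A$, each entry of $\mathbf A^+\mathbf y/\theta-\mathbf s$ is then centred Gaussian with variance $O(\theta^{-2})$. Since $\theta^2\gg\ln N$, rounding is whp correct in all entries.

For (c), split the first section into pairs of columns. Reveal all indices except the first index of user 1, and reveal the pair containing that index. Two equally likely hypotheses remain, with signals at distance at most $4\theta$. Recovering $\mathbf s$ would decide between them, so the error probability is at least the Gaussian tail $Q(2\theta)$. Reliability thus forces $\theta\to\infty$. Then $\beta=M\,\mathsf{SNR}/\theta^2\le K^{\alpha+\gamma-1+o(1)}$ and $H_{\rm in}\to0$. ∎

It remains to prove Theorem 3. We first show that an efficient observer cannot tell whether the unknown vector of an underdetermined Gaussian system is integral. Let $D_\sigma$ be the law on $\mathbb Z$ proportional to $e^{-x^2/2\sigma^2}$.

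**Theorem 4.** Fix $\kappa>0$. Let $(1+\kappa)n\le m\le n/\kappa$, $n^\kappa\le\sigma\le\sqrt n$ and $\tau\ge n^{-1/\kappa}$. Let $\mathbf G\in\mathbb R^{n\times m}$ and $\mathbf z\in\mathbb R^n$ have iid standard Gaussian entries. Under Assumption 1, every efficient algorithm given $(\mathbf G,\ \mathbf G\mathbf u+\tau\mathbf z)$ has vanishing advantage in distinguishing $\mathbf u\sim D_\sigma^{\otimes m}$ from $\mathbf u\sim\mathcal N(0,\sigma^2\mathbf I_m)$.

*Proof.* Put $d=\lfloor\sigma\rfloor$. Choose $c$ so that $\eta=d^{-c}\le\tau/(4\sqrt m)$. We transform $m$ CLWE samples into the first distribution and $m$ uniform samples into the second, up to $o(1)$ in total variation. Both $m$ and $n$ are polynomial in $d$.

*Step 1: a Gaussian secret in dimension $m-n$.* Stack the samples as $(\mathbf F_0,\mathbf c_0)$ and put $\rho^2=\sigma^2/(20m)$. Draw $\ell$ with the law of the norm of an $\mathcal N(0,\rho^2\mathbf I_{m-n})$ vector. Whp $\ell^2\ge d$.

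Append fresh Gaussian columns to $\mathbf F_0$ until it has $m-n$ columns. Add $\sqrt{\ell^2-d}$ times the last column to $\mathbf c_0$, modulo one. Then multiply the matrix on the right by a Haar orthogonal matrix. The result is a pair $(\mathbf F,\mathbf c)$ in which $\mathbf F$ is standard Gaussian. In the CLWE case,

$$\mathbf c=\mathbf F\boldsymbol\xi+\mathbf e\bmod1,\qquad\boldsymbol\xi\sim\mathcal N(0,\rho^2\mathbf I),\quad\mathbf e\sim\mathcal N(0,\eta^2\mathbf I),$$

with $\mathbf F,\boldsymbol\xi,\mathbf e$ independent. In the uniform case, $\mathbf c$ is uniform and independent of $\mathbf F$.

*Step 2: removing the reduction modulo one.* Whp $\|\mathbf F\|^2\le9m$. Condition on such an $\mathbf F$. Then

$$\Sigma=(\sigma^2-\eta^2)\mathbf I-\rho^2\mathbf F\mathbf F^\top\succeq\tfrac12\sigma^2\mathbf I .$$

Write $\phi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. Sample $\mathbf w\in\mathbf c+\mathbb Z^m$ with probability $\phi_\Sigma(\mathbf w)/Z(\mathbf c)$, where $Z(\mathbf c)$ normalizes the law.

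This is efficient. By [20], a discrete Gaussian on any coset of an $m$-dimensional lattice can be sampled with negligible error when its width exceeds the length of the basis vectors by a factor $\omega(\sqrt{\log m})$. We apply this to $\Sigma^{-1/2}\mathbb Z^m$, whose basis vectors have length at most $\sqrt2/\sigma$. Poisson summation also gives

$$Z(\mathbf c)=1+O(me^{-\pi^2\sigma^2})\quad\text{uniformly in }\mathbf c. \tag{10}$$

Put $\mathbf u=\mathbf w-\mathbf F\boldsymbol\xi-\mathbf e$. In the uniform case, $\boldsymbol\xi$ and $\mathbf e$ denote fresh independent vectors with the laws above, introduced only for the analysis. By (10), in both cases $(\mathbf u,\boldsymbol\xi,\mathbf e)$ has density

$$(1+o(1))\,\phi_{\rho^2\mathbf I}(\boldsymbol\xi)\,\phi_{\eta^2\mathbf I}(\mathbf e)\,\phi_\Sigma(\mathbf u+\mathbf F\boldsymbol\xi+\mathbf e). \tag{11}$$

The only difference is that $\mathbf u$ ranges over $\mathbb Z^m$ in the CLWE case and over $\mathbb R^m$ in the uniform case.

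In the continuous Gaussian law given by (11), $\mathbf u$ has covariance $\sigma^2\mathbf I$, and its cross-covariance with $\mathbf e$ is $-\eta^2\mathbf I$. Put $a=1-\eta^2/\sigma^2$. Integrating out $\boldsymbol\xi$ therefore leaves

$$(1+o(1))\,\phi_{\sigma^2\mathbf I}(\mathbf u)\,\phi_{a\eta^2\mathbf I}(\mathbf e'),\qquad\mathbf e'=\mathbf e+(\eta^2/\sigma^2)\mathbf u .$$

This expression does not involve $\mathbf F$. Up to $o(1)$ in total variation, $\mathbf u$, $\mathbf e'$ and $\mathbf F$ are thus independent, and $\mathbf u$ has the required discrete or continuous law. By construction,

$$\mathbf w=a\mathbf u+\mathbf e'+\mathbf F\boldsymbol\xi .$$

*Step 3: eliminating the secret.* Draw a standard Gaussian $\mathbf G_0\in\mathbb R^{n\times m}$. Choose $\mathbf O$ uniformly among the orthogonal maps that carry the column space of $\mathbf F$ onto $\ker\mathbf G_0$. That column space is uniformly distributed, so $\mathbf O$ is Haar and independent of $\mathbf G_0$. Hence $\mathbf G=\mathbf G_0\mathbf O$ is standard Gaussian, and $\mathbf G\mathbf F=0$. It follows that

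$$\mathbf G\mathbf w/a=\mathbf G\mathbf u+\mathbf G\mathbf e'/a .$$

Whp $\|\mathbf G\|^2\le9m$, and then $\tau^2\mathbf I-(\eta^2/a)\mathbf G\mathbf G^\top\succeq0$. Adding Gaussian noise with this covariance gives $\mathbf G\mathbf u+\tau\mathbf z$. ∎

The count vector is not a discrete Gaussian. It is skewed and has fixed section totals. We will correct this by adding a known vector to a hidden one.

Fix a power of two $g\ge2$ and put $\sigma=\lambda^{1/4}$. Let $\mathbf H$ consist of the $g-1$ nonconstant columns of the Sylvester–Hadamard matrix of order $g$. They are orthogonal integer vectors with zero sum. Let $\chi$ be the law of $\mathbf H\mathbf u$ for $\mathbf u\sim D_\sigma^{\otimes(g-1)}$. Let $q_T$ be the multinomial law of $T$ uniform trials on $g$ cells. Finally, let $\varphi_v$ be the centred Gaussian density with variance $v$ per dimension on the zero-sum hyperplane of $\mathbb R^g$.

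**Lemma 2.** For every integer $T$ with $|T/g-\lambda|\le\sqrt\lambda\ln n$, there is an efficiently samplable law $\mu_T$ on the integer vectors with sum $T$ such that, uniformly in $T$ and $\mathbf x$,

$$\|\chi*\mu_T-q_T\|_1=O(n^{-2}),\qquad\mu_T(\mathbf x)\le(1+o(1))\sqrt g\,\varphi_\lambda(\mathbf x-T\mathbf 1/g). \tag{12}$$

*Proof.* Let $E=\delta_0-\chi$, where $\delta_0$ is the unit mass at the origin. For a constant $r$, define the signed measure

$$\tilde\mu=\sum_{j=0}^{r-1}E^{*j}*q_T,\qquad\text{so that}\qquad\chi*\tilde\mu=q_T-E^{*r}*q_T .$$

Shifting $q_{T'}$ by a difference of two standard basis vectors changes it by $O(1/\sqrt{T'})$ in $\ell_1$. To see this, condition on the sum of the two cells and use the unimodality of the binomial law. A zero-sum integer vector $\mathbf v$ is a sum of $\|\mathbf v\|_1/2$ such differences, so $\|E*q_{T'}\|_1=O(\sigma/\sqrt{T'})$.

Write $q_T$ as a convolution of $r$ multinomial laws with about $T/r$ trials each. This gives $\|E^{*r}*q_T\|_1=O(\lambda^{-r/4})$. Since $\lambda$ is a positive power of $n$, this is $O(n^{-2})$ for a large constant $r$.

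Next we show that $\tilde\mu$ is essentially positive. Call $\mathbf x$ *central* if it has sum $T$ and $\|\mathbf x-T\mathbf 1/g\|_\infty\le\sqrt\lambda\ln n$. Within twice this distance, Stirling's formula gives

$$q_T(\mathbf x)=(1+o(1))\sqrt g\,\varphi_\lambda(\mathbf x-T\mathbf 1/g). \tag{13}$$

For central $\mathbf x$, this implies $q_T(\mathbf x)\ge e^{-O(\ln^2n)}$. It also implies $q_T(\mathbf x-\mathbf v)=(1+o(1))q_T(\mathbf x)$ for zero-sum integer $\mathbf v$ with $\|\mathbf v\|\le\sigma\ln^2n$.

For $i<r$, the sub-Gaussian law $\chi^{*i}$ gives mass $e^{-\Omega(\ln^4n)}$ to longer vectors $\mathbf v$. Hence $\chi^{*i}*q_T=(1+o(1))q_T$ at central points. By Chernoff bounds, its mass at all other points is $e^{-\Omega(\ln^2n)}$.

The measure $\tilde\mu$ is a linear combination of the measures $\chi^{*i}*q_T$, with constant coefficients that sum to one. Thus $\tilde\mu=(1+o(1))q_T>0$ at central points, and its absolute mass elsewhere is $e^{-\Omega(\ln^2n)}$. Let $\mu_T$ be its normalized restriction to the central points. Then (12) holds. Since $g$ and $r$ are constants, $\mu_T$ can be tabulated in polynomial time. ∎

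*Proof of Theorem 3.* Consider first the Gaussian ensemble. Suppose that the probability in (4) is at least $p>0$ for infinitely many $K$. Split each section into groups of $g$ columns and put $m=N(1-1/g)$. Choose the constant $g$ so large that

$$m-n\ge(1-\epsilon/4)(N-n).$$

We build a distinguisher for Theorem 4 with $\sigma=\lambda^{1/4}$ and $\tau=\sqrt{n/g}/\theta$. These parameters are admissible by (1). The input is $(\mathbf G,\mathbf r)$ with $\mathbf r=\mathbf G\mathbf u+\tau\mathbf z$.

Divide $\mathbf G$ into $N/g$ blocks $\mathbf G_j$ of $g-1$ columns. With a fresh Gaussian column $\mathbf g_j$, define the $j$th group of $\mathbf A$ as

$$(gn)^{-1/2}\,[\mathbf g_j\ \ \mathbf G_j]\,[\mathbf 1\ \ \mathbf H]^\top .$$

Then $\mathbf A$ is drawn from the Gaussian ensemble. If $\tilde{\mathbf H}$ is block diagonal with blocks $\mathbf H$, we have $\mathbf A\tilde{\mathbf H}=\sqrt{g/n}\,\mathbf G$.

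Draw the group totals from their law in the uniform model. Whp all of them satisfy the hypothesis of Lemma 2. Given the totals, draw the groups of a vector $\mathbf s_1$ independently from the laws $\mu_T$. Form

$$\mathbf y=\theta\mathbf A\mathbf s_1+\theta\sqrt{g/n}\,\mathbf r=\theta\mathbf A\tilde{\mathbf s}+\mathbf z,\qquad\tilde{\mathbf s}=\mathbf s_1+\tilde{\mathbf H}\mathbf u .$$

Run the estimator on $(\mathbf A,\mathbf y)$ and accept if

$$\|\hat{\mathbf s}-\mathbf s_1\|^2\le(1-0.9\epsilon)(N-n)\lambda .$$

For both laws of $\mathbf u$, whp $\|\tilde{\mathbf s}-\mathbf s_1\|^2=O(N\sigma^2)=o(N\lambda)$.

Suppose that $\mathbf u$ is discrete. In the uniform model, the groups of $\mathbf s$ are independent given their totals and have laws $q_T$. By (12), $\tilde{\mathbf s}$ has the law of $\mathbf s$ up to $o(1)$ in total variation. It is independent of $(\mathbf A,\mathbf z)$. The test therefore accepts with probability at least $p-o(1)$ for infinitely many $K$.

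Suppose that $\mathbf u$ is continuous, and condition on the totals. The zero-sum integer lattice in $\mathbb R^g$ has covolume $\sqrt g$. By (12) and Poisson summation, one group of $\tilde{\mathbf s}$ has density

$$\sum_{\mathbf x}\mu_T(\mathbf x)\,\varphi_{g\sigma^2}(\mathbf p-\mathbf x)\le(1+o(1))\,\varphi_{\lambda+g\sigma^2}(\mathbf p-T\mathbf 1/g),$$

uniformly in $\mathbf p$. Hence $\tilde{\mathbf s}$ lies in a known $m$-dimensional affine space. Its density there is at most $e^{o(N)}$ times that of an isotropic Gaussian of variance $\lambda+g\sigma^2$.

Under that Gaussian law, the component of $\tilde{\mathbf s}$ along the $(m-n)$-dimensional kernel of $\mathbf A$ in this space remains isotropic Gaussian given $(\mathbf A,\mathbf y)$. A ball has the largest Gaussian measure when it is centred at the mean. For any estimator, the event

$$\|\hat{\mathbf s}-\tilde{\mathbf s}\|^2\le(1-\epsilon/2)(m-n)\lambda \tag{14}$$

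thus has probability at most $\mathbb P\big(\chi^2_{m-n}\le(1-\epsilon/2)(m-n)\big)=e^{-\Omega(N)}$. The factor $e^{o(N)}$ does not change this conclusion. Outside an event of vanishing probability, acceptance implies (14). So the test accepts with probability $o(1)$, which contradicts Theorem 4.

For the orthogonal ensemble, start from the Gaussian model with amplitude $c\theta$. The matrix $\mathbf U=\sqrt\beta(\mathbf A\mathbf A^\top)^{-1/2}$ has norm at most $c$ whp, if the constant $c$ is large. Moreover, $\mathbf U\mathbf A$ is drawn from the orthogonal ensemble. Adding Gaussian noise of covariance $\mathbf I-\mathbf U^2/c^2$ to $\mathbf U\mathbf y/c$ produces (2) for the matrix $\mathbf U\mathbf A$. An estimator violating (4) for the orthogonal ensemble would therefore violate it for the Gaussian one. ∎

## V. Conclusion

Multiuser SPARCs do not need more columns per section than there are users. In the regime (1), exact inner decoding reaches the symmetric capacity with orthogonal rows whenever $\alpha+\gamma>1$, and it supports no positive rate when $\alpha+\gamma<1$. Under the CLWE assumption, efficient inner decoding with either equal-power ensemble stops where the number of columns passes the blocklength. The boundary cases $\alpha=1$ and $\alpha+\gamma=1$ remain open, as does efficient outer decoding at these rates. Our reduction needs polynomially large counts, so it does not settle whether the AMP threshold of [1] is a similar barrier for $\alpha>1$.

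## References

[1] A. Fengler, P. Jung, and G. Caire, "Unsourced multiuser sparse regression codes achieve the symmetric MAC capacity," arXiv:2001.04217, 2020.

[2] A. Fengler, P. Jung, and G. Caire, "SPARCs for unsourced random access," *IEEE Trans. Inf. Theory*, 2021; arXiv:1901.06234.

[3] Y. Polyanskiy, "A perspective on massive random-access," *Proc. ISIT*, 2017.

[4] V. K. Amalladinne, J.-F. Chamberland, and K. R. Narayanan, "A coded compressed sensing scheme for unsourced multiple access," *IEEE Trans. Inf. Theory*, 2020.

[5] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, 2012.

[6] C. Rush, A. Greig, and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2017.

[7] J. Barbier and F. Krzakala, "Approximate message-passing decoder and capacity achieving sparse superposition codes," *IEEE Trans. Inf. Theory*, 2017.

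[8] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[9] S.-C. Chang and J. K. Wolf, "On the T-user M-frequency noiseless multiple-access channel with and without intensity information," *IEEE Trans. Inf. Theory*, 1981.

[10] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, 1999.

[11] H.-A. Loeliger, "Averaging bounds for lattices and linear codes," *IEEE Trans. Inf. Theory*, 1997.

[12] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz-Parisi criterion and computational trade-offs in high dimensional statistics," *Proc. NeurIPS*, 2022.

[13] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *Proc. STOC*, 2021.

[14] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," *Proc. FOCS*, 2022.

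[15] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," *Proc. TCC*, 2024.

[16] T. R. Dean and A. J. Goldsmith, "Physical-layer cryptography through massive MIMO," *IEEE Trans. Inf. Theory*, 2017.

[17] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," *Proc. NeurIPS*, 2018.

[18] D. Micciancio and P. Mol, "Pseudorandom knapsacks and the sample complexity of LWE search-to-decision reductions," *Proc. CRYPTO*, 2011.

[19] C. Peikert, "An efficient and parallel Gaussian sampler for lattices," *Proc. CRYPTO*, 2010.

[20] C. Gentry, C. Peikert, and V. Vaikuntanathan, "Trapdoors for hard lattices and new cryptographic constructions," *Proc. STOC*, 2008.

[21] M. Lou, G. Bresler, and A. Pananjady, "Computationally efficient reductions between some statistical models," preprint, 2024.
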